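\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\numberwithin{equation}{section}
\def\R{{\mathbb{R}}}
\def\N{{\mathbb{N}}}
\def\T{{\mathcal{T}}}
\def\PP{{\mathcal{P}}}
\def\A{{\mathcal{A}}}

\begin{document}
\title{An exact formula for the Besov smoothness of representation layers with conditionally independent patches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Elisha and Dekel observed that the tree-based Besov smoothness of the labels grows along the layers of a well-performing network. We evaluate this index and prove its growth in an infinite-dimensional model. The data are sequences of patches that are independent and identically distributed within each of finitely many clusters. The patch laws are arbitrary, apart from a growth condition on their R\'enyi divergences. Layers act on non-overlapping windows, and smoothness is measured with the data distribution and balanced axis-parallel trees. For two clusters, we give an exact formula for the index in terms of partitions of a single patch. For more clusters we give two-sided bounds. It follows that the index is comparable to the size of the receptive field, up to factors that depend on the accuracy, the number of channels and the ratio of Lipschitz constant to margin. For two clusters, it increases strictly at every layer that enlarges the receptive field, provided that each layer has a Bayes-optimal channel. For linear convolutions on Gaussian data, it is also non-decreasing along gradient flow, once the loss is below the chance level.
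\end{abstract}}
\maketitle

\section{Introduction}

The point of departure of this paper is an experiment of Elisha and Dekel \cite{FSA}. They regard the labels as a function on the feature space of each layer of a network. They then estimate the smoothness of this function in the geometric Besov spaces of \cite{KP}, \cite{DL}, \cite{ED}. In networks that classify well, the estimate rises with depth and with training, and it falls when labels are corrupted. Similar behavior in deeper architectures is reported in \cite{BD}.

The theory behind these experiments relates smoothness to sparsity, but it does not determine the value of the index. Unions of boxes are infinitely smooth \cite{ED}, and a set with a smooth boundary has a bound that comes from counting boundary cells \cite{BD}. Such counting gives exponents that vanish as the dimension grows, whereas \cite{FSA} measures values such as $0.2$ with hundreds of features. This leaves two questions. What determines the index in high dimension, and why should a good network increase it? We answer both for data with conditionally independent patches.

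An example shows the form of the answer. There are two classes, and a sample is a long sequence of patches, each with $c=2^K$ bits. The parity of a patch equals the label with probability $p>1/2$, and otherwise the bits are random. No single feature is correlated with the label. Let each layer replace disjoint pairs of bits by their sums modulo two. We will see that the index of layer $k$ is exactly
\begin{equation}\label{intro}
\alpha_k=\frac{2^k}{4c}\,\log_2\frac{1}{4p(1-p)},\qquad 0\le k\le K.
\end{equation}
It is positive and finite although there are infinitely many features, and every layer doubles it.

Our main result, Theorem \ref{main}, treats general patch laws $P,Q$ of two classes, under a condition on their R\'enyi divergences. The index is the supremum of those $\alpha$ for which
\[
\sum_{A\in\PP}\big(P(A)^{\lambda}Q(A)^{1-\lambda}\big)^{1/(1+2\alpha)}<1
\]
for some $\lambda\in[0,1]$ and some tree partition $\PP$ of \emph{one patch}. The difficult part is the inverse estimate. A tree may examine many patches in part, return to them later, and select its thresholds according to all that it has seen. We show that for balanced trees none of this improves the index.

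We then derive three forms of the growth observed in \cite{FSA}, for layers with non-overlapping windows. Theorem \ref{well} places the index of every accurate Lipschitz network between two multiples of the receptive field. Theorem \ref{strict} gives strict growth at every layer, for two classes and layers with a Bayes-optimal channel. Theorem \ref{flow} follows the index during the training of linear convolutions on Gaussian data.

The closest earlier work comes from hypothesis testing. For $\alpha=0$, the sum above is the one in Chernoff's theorem \cite{Ch}. Tsitsiklis showed that identical quantizers are asymptotically optimal for a binary test \cite{Ts1} and established the extremal role of likelihood-ratio quantizers \cite{Ts2}. Our Lemma \ref{quant} is a variant of his argument. Adaptivity and feedback in such tests are studied in \cite{Ha}, \cite{Tay}. In these works the resource is the number of observations. Here it is the number of nodes of a tree, in which an unlikely branch costs as much as a likely one, and a patch may be revisited any number of times. Kearns and Mansour \cite{KM} obtain power decay of the error of a tree from a weak learning hypothesis, and Xu, Ghosh and Tan \cite{XGT} study optimal trees over anisotropic Besov classes. Our inverse estimate steers a random path by changing a linear weighting, an idea that goes back to Blackwell \cite{Bl}. The added point is that, by changing the weighting only at dyadic depths, one can pay for all the partially examined patches. We know of no earlier evaluation of the index in infinite dimension.

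The paper proceeds as follows. Section \ref{sec:model} introduces the model and the index. Section \ref{sec:theory} contains the formula and its properties, and Section \ref{sec:layers} applies them to the layers of a network. Section \ref{sec:app} works out examples, including training and mis-labeling, and Section \ref{sec:conc} concludes. The inverse estimate is proved in the Appendix.

\section{Tree decompositions of a representation layer}\label{sec:model}

A \emph{patch} is a vector in $\R^c$, whose coordinates are called channels. A \emph{representation} is an infinite sequence of patches, that is, a point of $\Omega_0=(\R^c)^{\N}$. The data consist of finitely many clusters $j=1,\dots,J$. Cluster $j$ has a weight $\pi_j>0$, a label $y(j)\in\{1,\dots,L\}$ and a patch law $P_j$. The data distribution is
\[
\mu=\sum_{j=1}^J\pi_j\mu_j,\qquad \mu_j=P_j^{\otimes\N}.
\]
The channels of one patch may depend on each other in any way. We write $i\nsim j$ if $y(i)\ne y(j)$. We assume that such pairs exist and that $P_i\ne P_j$ for each of them. By the law of large numbers, the label is then a function of the representation, $\mu$-almost everywhere. As in \cite{FSA}, we identify the labels with the vertices of a regular simplex, here of edge length one, and obtain a function $f:\Omega_0\to\R^{L-1}$.

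For mutually absolutely continuous laws $P,Q$, let
\begin{gather*}
D_r(P\|Q)=\frac1{r-1}\log\int (dP/dQ)^r\,dQ,\\
\kappa(P,Q)=\sup_{r>1}\frac1r\max\{D_r(P\|Q),D_r(Q\|P)\}.
\end{gather*}
This is the parameter of concentrated differential privacy \cite{BS}. \emph{Throughout, we assume that $\kappa(P_i,P_j)<\infty$ for all $i,j$.} This holds for bounded log-likelihood ratios and for Gaussians with a common non-singular covariance. The quantity $\kappa$ cannot increase under a measurable map, and $\kappa(P^{\otimes B},Q^{\otimes B})=B\kappa(P,Q)$. Hence all the layers considered below inherit the assumption from the input.

H\"older's inequality gives $P(A)\le e^{(r-1)\kappa}Q(A)^{1-1/r}$. Optimizing over $r$ and exchanging $P$ and $Q$, we get, for every non-null set $A$,
\begin{equation}\label{sqrt}
\Big|\sqrt{\log(1/P(A))}-\sqrt{\log(1/Q(A))}\Big|\le\sqrt\kappa .
\end{equation}
In particular, for $\varepsilon>0$ and $K_\varepsilon=(1+1/\varepsilon)\kappa$,
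\begin{equation}\label{compare}
Q(A)\ge e^{-K_\varepsilon}P(A)^{1+\varepsilon},
\end{equation}
and the same holds with $P$ and $Q$ exchanged.

A \emph{split} divides a box into two non-null boxes by a strict or non-strict inequality on one channel of one patch. A \emph{tree} $\T$ starts at $\Omega_0$ and splits every node. It is \emph{balanced} if there is $\rho<1$ such that
\begin{equation}\label{rho}
\mu(\Omega')\le\rho\,\mu(\Omega)
\end{equation}
whenever $\Omega'$ is a child of $\Omega$. This is the standing condition of the theory in \cite{FSA}. A \emph{tree partition} of a box in $\R^c$ is a partition obtained from it by finitely many splits, possibly none.

Let $E_\Omega$ be the $\mu$-average of $f$ over $\Omega$. For $\alpha>0$ we use the notation
\[
\frac1\tau=\alpha+\frac12,\qquad \sigma=\frac\tau2=\frac1{1+2\alpha}.
\]

\begin{defin}
The Besov semi-norm of $f$ on $\T$ is given by
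\begin{equation}\label{besov}
|f|_{\alpha,\T}^\tau=\sum_{\Omega\in\T}\mu(\Omega)^{-\alpha\tau}\int_\Omega|f-E_\Omega|^\tau d\mu .
\end{equation}
The smoothness index $\alpha^*(f)$ is the supremum of all $\alpha$ such that $|f|_{\alpha,\T}<\infty$ for some balanced tree $\T$.
\end{defin}

Suprema of empty sets are taken to be zero. Formula (\ref{besov}) is the dimension-free semi-norm of \cite{FSA} for $p=2$, with $\mu$ in place of the volume. There it is shown to be equivalent to the $l_\tau$ norm of the geometric wavelets $\mathbf 1_{\Omega'}(E_{\Omega'}-E_\Omega)$, and to imply $M$-term approximation at the rate $M^{-\alpha}$. A finite forest has a finite semi-norm only if all of its trees do, so forests give the same index.

We first express smoothness through the overlaps
\[
m_{ij}(\Omega)=\min\{\mu_i(\Omega),\mu_j(\Omega)\}.
\]

\begin{lemma}\label{overlap}
Let $\T$ be balanced.

\noindent (i) If $\sum_{\Omega\in\T}m_{ij}(\Omega)^\sigma<\infty$ for all $i\nsim j$, then $|f|_{\alpha,\T}<\infty$.

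\noindent (ii) If $|f|_{\alpha,\T}<\infty$, then $\sum_{\Omega\in\T}m_{ij}(\Omega)^{\sigma'}<\infty$ for all $i\nsim j$ and $\sigma<\sigma'\le1$.
\end{lemma}
\begin{IEEEproof}
(i) Since $\alpha\tau=1-\sigma$, H\"older's inequality bounds the term of $\Omega$ in (\ref{besov}) by $(\int_\Omega|f-E_\Omega|^2d\mu)^\sigma$. Let $i$ maximize $\mu_i(\Omega)$. Replacing $E_\Omega$ by the vertex $y(i)$ bounds the integral by $\sum_{j\nsim i}m_{ij}(\Omega)$.

(ii) Put $\theta=(1-\rho)/2$. Call a node \emph{mixed} if no label occupies more than a fraction $1-\theta$ of it. At most one vertex lies at distance less than $1/2$ from $E_\Omega$. Hence a mixed node contributes at least $\theta2^{-\tau}\mu(\Omega)^\sigma$ to (\ref{besov}), and
\begin{equation}\label{mixed}
\sum_{\Omega\text{ mixed}}\mu(\Omega)^\sigma<\infty .
\end{equation}
The contribution of depth $d$ to (\ref{besov}) tends to zero. So the martingale of averages along the tree converges to $f$ in measure, and therefore almost everywhere.

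Fix a node $\Omega$. One of the two labels, say $y(j)$, occupies at most half of it. Almost every point of $\Omega$ with this label lies in a first descendant in which the label occupies more than half. By (\ref{rho}), in the parent of that descendant it occupies a fraction between $\theta$ and $1/2$. This parent is therefore mixed, and
\[
\pi_j m_{ij}(\Omega)\le\sum_{\Omega'\subseteq\Omega,\ \Omega'\text{ mixed}}\mu(\Omega').
\]
Raise this to the power $\sigma'\le1$ and sum over $\Omega$. A node $\Omega'$ at depth $d$ is counted at most $d+1$ times, and
\[
(d+1)\mu(\Omega')^{\sigma'-\sigma}\le(d+1)\rho^{d(\sigma'-\sigma)}
\]
is bounded. Now apply (\ref{mixed}).
\end{IEEEproof}

\section{Evaluation of the smoothness index}\label{sec:theory}

For a finite partition $\PP$ into non-null cells, define
\[
\chi_{\sigma,\lambda}(\PP)=\sum_{A\in\PP}\big(P(A)^\lambda Q(A)^{1-\lambda}\big)^\sigma
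\]
and
\[
a(\PP;P,Q)=\sup\Big\{\alpha>0:\ \min_{0\le\lambda\le1}\chi_{1/(1+2\alpha),\lambda}(\PP)<1\Big\}.
\]
The sum is non-decreasing in $\alpha$. If $P$ and $Q$ differ on $\PP$, then $a(\PP;P,Q)$ is the unique root of $\min_\lambda\chi=1$. Otherwise it is zero.

\begin{thm}\label{main}
In the model of Section \ref{sec:model}, let $\PP$ range over the tree partitions of a single patch. Then
\[
\sup_\PP\min_{i\nsim j}a(\PP;P_i,P_j)\le\alpha^*(f)\le\min_{i\nsim j}\sup_\PP a(\PP;P_i,P_j).
\]
In particular, for two clusters,
\begin{equation}\label{formula}
\alpha^*(f)=\sup_\PP a(\PP;P_1,P_2).
\end{equation}
\end{thm}

The upper bound rests on the following inverse estimate, which is proved in the Appendix.

\begin{lemma}\label{inverse}
Let $P=P_i$, $Q=P_j$ and $0<\sigma_1<1$. Assume that $\chi_{\sigma_1,\lambda}(\PP)\ge1$ for all $\lambda\in[0,1]$ and all tree partitions $\PP$ of a patch. Then, for every balanced tree $\T$ and every $0<\sigma'<\sigma_1$,
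\[
\sum_{\Omega\in\T}m_{ij}(\Omega)^{\sigma'}=\infty .
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Let $0<\alpha<\min_{i\nsim j}a(\PP;P_i,P_j)$. Build $\T$ by applying the splits of $\PP$ to the first patch, then to the second, and so on. Under each $\mu_j$, the conditional probabilities of these splits take finitely many values in $(0,1)$. Under $\mu$ they are convex combinations of those values, so $\T$ is balanced.

For $i\nsim j$, choose $\lambda$ with $\chi:=\chi_{\sigma,\lambda}(\PP)<1$. Since $m_{ij}\le\mu_i^\lambda\mu_j^{1-\lambda}$, the nodes that split the $n$-th patch contribute at most $|\PP|\chi^{n-1}$ to $\sum m_{ij}^\sigma$. Lemma \ref{overlap}(i) gives $|f|_{\alpha,\T}<\infty$.

Conversely, fix $i\nsim j$ and $\alpha>\alpha_1>\sup_\PP a(\PP;P_i,P_j)$. The hypothesis of Lemma \ref{inverse} holds with $\sigma_1=1/(1+2\alpha_1)>\sigma$. Taking $\sigma'\in(\sigma,\sigma_1)$ and using Lemma \ref{overlap}(ii), we see that $|f|_{\alpha,\T}=\infty$ for every balanced tree.
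\end{IEEEproof}

To compare layers, we also need the largest index that can be extracted from a pair of laws. We define
\[
\A(P,Q)=\sup_\PP a(\PP;P,Q),
\]
where $\PP$ now ranges over \emph{all} finite measurable partitions.

\begin{lemma}\label{cap}
There is an absolute constant $C_0$ such that $\A(P,Q)\le C_0\,\kappa(P,Q)$.
\end{lemma}
\begin{IEEEproof}
Let $\PP$ have at least two cells. Put $W=(P+Q)/2$ and
\[
H=\sum_{A\in\PP}W(A)\log\frac1{W(A)} .
\]
Let $D_P=\sum_AW(A)\log(W(A)/P(A))$, and define $D_Q$ in the same way. By Jensen's inequality,
\[
\log\chi_{\sigma,\lambda}(\PP)\ge(1-\sigma)H-\sigma\max\{D_P,D_Q\}.
\]
Since $(1-\sigma)/\sigma=2\alpha$, it suffices by symmetry to prove $D_P\le C\kappa H$.

Write $\ell_A=\log(P(A)/Q(A))$ and $\Psi(\ell)=\min\{\ell^2,|\ell|\}$. We have $P(A)/W(A)=1+\tanh(\ell_A/2)$, so
\begin{align*}
D_P&=\sum_AW(A)\Big(\tanh\frac{\ell_A}2-\frac{\ell_A}2+\log\cosh\frac{\ell_A}2\Big)\\
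&\le C\sum_AW(A)\Psi(\ell_A).
\end{align*}
Let $A$ be any non-null set with $W(A)\le3/4$, and put $u=\log(1/W(A))\ge\log(4/3)$. By (\ref{sqrt}), $|\ell_A|\le2\sqrt{\kappa u}+\kappa$. Considering $\kappa u\le1$ and $\kappa u>1$ separately, we obtain
\begin{equation}\label{small}
\Psi(\ell_A)\le C\kappa\log(1/W(A)).
\end{equation}
Such cells therefore contribute at most $C\kappa H$.

There may be one cell $A$ with $W(A)>3/4$. Let $A'$ be its complement. Then $P(A),Q(A)>1/2$, and
\[
|\ell_A|\le2|P(A')-Q(A')|\le4W(A')\min\{1,|\ell_{A'}|\}.
\]
By (\ref{small}), $\ell_A^2\le C\kappa W(A')\log(1/W(A'))\le C\kappa H$.
\end{IEEEproof}

A \emph{randomized partition} into $r$ cells is a family of measurable functions $g_1,\dots,g_r\ge0$ with sum one. We extend $\chi$ to such families through the masses $p_v=\int g_v\,dP$ and $q_v=\int g_v\,dQ$. Null cells contribute zero. The set of attainable mass vectors is compact, by weak-star compactness in $L_\infty$.

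\begin{lemma}\label{quant}
Let $0<\sigma,\lambda<1$ and $R=dP/dQ$. The minimum of $\chi_{\sigma,\lambda}$ over randomized partitions into $r$ cells is attained. Every minimizer is, up to null sets, an ordinary partition into sets $\{R\in I\}$, where the $I$ are intervals.
\end{lemma}
\begin{IEEEproof}
The minimum exists by compactness. Take a minimizer $g$ and discard its null cells. The function $\varphi(p,q)=(p^\lambda q^{1-\lambda})^\sigma$ is strictly concave for $p,q>0$. Put
\[
\gamma_v(R)=\partial_p\varphi(p_v,q_v)R+\partial_q\varphi(p_v,q_v).
\]
Suppose that $g'$ uses the same cells, has a different mass vector, and satisfies
\[
\int\sum_vg'_v\gamma_v(R)\,dQ\le\int\sum_vg_v\gamma_v(R)\,dQ .
\]
Then strict concavity gives $\chi(g')<\chi(g)$, which is impossible. Thus every minimizer of this linear functional has the mass vector of $g$, and $g$ is one of them.

It follows that almost everywhere $g$ charges only indices that minimize $\gamma_v(R)$. Ties have probability zero, since resolving them in different ways would give different mass vectors. Finally, an affine function lies strictly below finitely many others on an interval.
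\end{IEEEproof}

The next lemma shows when an additional observation gives a strict gain.

\begin{lemma}\label{gain}
Let $P\ne Q$ with $\kappa(P,Q)<\infty$, and let $P',Q'$ be mutually absolutely continuous. Assume that no finite partition of the first factor, with at least two non-null cells, is almost surely determined by $d(P\otimes P')/d(Q\otimes Q')$. Then
\[
\A(P\otimes P',Q\otimes Q')>\A(P,Q).
\]
\end{lemma}
\begin{IEEEproof}
Since $P\ne Q$, Lemma \ref{cap} gives $0<\A(P,Q)<\infty$. Let $\sigma\in(0,1)$ correspond to $\alpha=\A(P,Q)$. We first show that this supremum is attained.

Choose $\sigma_n\downarrow\sigma$ with $\sigma_1<1$, together with $\lambda_n$ and $\PP_n$ such that $\chi_{\sigma_n,\lambda_n}(\PP_n)<1$. Let $W=(P+Q)/2$. By (\ref{compare}) with a small $\varepsilon$, there are $c,\theta>0$, independent of $n$, such that each cell $A$ contributes at least $cW(A)^{1-\theta}$. Hence the largest cell $A^*$ satisfies $cW(A^*)^{-\theta}<1$. Using (\ref{compare}) again, $P(A^*)$ and $Q(A^*)$ are bounded below uniformly in $n$.

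Merging a cell $A$ into $A^*$ therefore adds at most $CW(A)$ to the term of $A^*$. This is less than the term of $A$ if $W(A)<\varepsilon_0$, for a suitable $\varepsilon_0>0$ independent of $n$. So we may assume that all cells have $W$-measure at least $\varepsilon_0$. At least two cells remain, because $\chi<1$.

Along a subsequence, the number of cells is constant, $\lambda_n\to\lambda$, and the mass vectors converge. The limit is the mass vector of a randomized partition $g$, with at least two non-null cells and $\chi_{\sigma,\lambda}(g)\le1$. Since $\sigma<1$, this forces $0<\lambda<1$. By the choice of $\sigma$, every ordinary partition has $\chi_{\sigma,\lambda}\ge1$. Lemma \ref{quant} now shows that $g$ is a minimizer, and hence an ordinary partition.

Regard $g$ as a partition of the product space. By our assumption and Lemma \ref{quant}, it is not a minimizer there. So some ordinary partition of the product has $\chi_{\sigma,\lambda}<1$. This inequality persists for a slightly smaller $\sigma$.
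\end{IEEEproof}

\section{Smoothness analysis across the layers of a network}\label{sec:layers}

Layer $0$ is the input, with patch laws $P_j$. Layer $k$ divides the preceding layer into disjoint windows of $b_k$ consecutive patches. It applies the same measurable map $\Phi_k$ to each window and produces a patch with $c_k$ channels. The map may combine filters, non-linearities and pooling within the window.

A patch of layer $k$ depends on $B_k=b_1\cdots b_k$ input patches, its \emph{receptive field}; we set $B_0=1$. Given the cluster, the patches of layer $k$ are again independent and identically distributed. We denote by $\alpha_k$ the index of the labels on layer $k$, computed for an infinitely long input.

The network itself classifies inputs of $N$ patches, where $B_k$ divides $N$ for every layer. On such an input, layer $k$ has $n_k=c_kN/B_k$ features. Our first result makes no assumption on how the network was trained.

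\begin{thm}\label{well}
Assume that the features of layer $k$ lie in $[0,1]$, and that each class score is a $\Lambda_k$-Lipschitz function on $[0,1]^{n_k}$ in the maximum norm. Assume that in every cluster, with probability at least $1-\delta$, the correct score exceeds all the others by $\gamma>0$, where $0<\delta<1/4$. Put
\[
\kappa=\min_{i\nsim j}\kappa(P_i,P_j),\qquad \eta=\frac{\log(1/(4\delta))}{\kappa N}.
\]
Then
\begin{equation}\label{sandwich}
\frac{\eta\,\kappa B_k}{4c_k\log(2+\Lambda_k/\gamma)}\le\alpha_k\le C_0\,\kappa B_k .
\end{equation}
In particular, for an earlier layer $l$ we have $\alpha_l<\alpha_k$ whenever
\[
B_k/B_l>4C_0\,c_k\log(2+\Lambda_k/\gamma)/\eta .
\]
\end{thm}
\begin{IEEEproof}
The upper bound follows from Theorem \ref{main} and Lemma \ref{cap}. It uses no property of the network, so it also holds for layer $l$.

For the lower bound, divide each channel into $r=\lfloor\Lambda_k/\gamma\rfloor+2$ equal intervals. This gives a tree partition $\PP$ of a patch with at most $r^{c_k}$ cells. Replacing the features by the midpoints of their intervals changes each score by less than $\gamma/2$. Hence the cells of the $N/B_k$ patches determine the label, with error at most $\delta$ in each cluster.

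Fix $i\nsim j$, and let $\beta=\chi_{1,1/2}(\PP)$ for the two patch laws of layer $k$. Group the sequences of cells according to whether they lead to the decision $y(i)$. The Cauchy--Schwarz inequality gives
\[
\beta^{N/B_k}\le2\sqrt\delta .
\]
By H\"older's inequality, $\chi_{\sigma,1/2}(\PP)\le r^{c_k(1-\sigma)}\beta^\sigma$. The right side is less than one if $2\alpha\,c_k\log r<\log(1/\beta)$. Now apply Theorem \ref{main}.
\end{IEEEproof}

\noindent{\bf Remarks.} (i) The number $\eta$ compares the error exponent of the network with the divergence available in the input. Suppose that the inputs are bits that equal the label with a fixed probability $p\in(1/2,1)$, and that the layers take averages. Then $c_k=\Lambda_k=1$, we may take $\gamma=p-1/2$, and Hoeffding's inequality bounds $\eta$ below for large $N$. Both sides of (\ref{sandwich}) are then of order $B_k$.

\noindent (ii) The dependence on $c_k$ cannot be dropped. A layer that only concatenates patches loses no accuracy and leaves the index unchanged. Growth is forced by accuracy together with a reduction in the number of features.

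For strict growth at every layer we use the exact formula. In the case of two clusters, we say that a layer has a \emph{Bayes channel} if the likelihood ratio of its receptive field is almost surely a monotone function of that channel. This holds, for example, under deep supervision \cite{DSN}, if one channel serves as a logit and attains the least cross-entropy possible on its receptive field.

\begin{thm}\label{strict}
Let there be two clusters. Assume that each of the layers $k=1,\dots,K$ has $b_k\ge2$ and a Bayes channel. Then, whatever the other channels compute,
\[
\alpha_k=\A\big(P_1^{\otimes B_k},P_2^{\otimes B_k}\big),\qquad 1\le k\le K,
\]
which is the largest index possible for this receptive field. Moreover,
\[
\alpha_0<\alpha_1<\dots<\alpha_K .
\]
\end{thm}
\begin{IEEEproof}
Write $\A_k=\A(P_1^{\otimes B_k},P_2^{\otimes B_k})$. A tree partition of a patch of layer $k$ induces a measurable partition of its receptive field. So (\ref{formula}) gives $\alpha_k\le\A_k$, also for $k=0$.

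By Lemma \ref{quant}, the supremum defining $\A_k$ can be restricted to intervals of the likelihood ratio. The values $\lambda=0,1$ play no role, since they give $\chi\ge1$. For $k\ge1$ these intervals are obtained by splits of the Bayes channel, so $\alpha_k=\A_k$.

The receptive field of layer $k$ consists of $b_k\ge2$ independent blocks $Z_1,\dots,Z_{b_k}$, each a receptive field of layer $k-1$. Its likelihood ratio is symmetric in the blocks. If it determined the cell of $Z_1$ in some partition, then by symmetry $Z_1$ and $Z_2$ would almost surely lie in the same cell. By independence, there would be only one non-null cell. Hence Lemma \ref{gain} applies, and $\A_k>\A_{k-1}$.
\end{IEEEproof}

For narrow networks, end-to-end optimality is enough.

\begin{cor}
Let there be two clusters, and let $c_k=1$ and $b_k\ge2$ for $1\le k\le K$. Assume that $\Phi_2,\dots,\Phi_K$ and the output logit are monotone in each argument, as for linear filters followed by a monotone activation. If the network minimizes the expected cross-entropy among all measurable functions of the $N$ input patches, then $\alpha_0<\alpha_1<\dots<\alpha_K$.
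\end{cor}
\begin{IEEEproof}
The optimal logit equals, almost surely, a constant plus the sum of the log-likelihood ratios of the receptive fields of layer $k$. By Fubini's theorem, we can fix all of these fields except the first so that the identity holds for almost every value of the first. With the other fields fixed, the logit is a monotone function of the first feature of layer $k$. That feature is therefore a Bayes channel, and Theorem \ref{strict} applies.
\end{IEEEproof}

Such networks exist: the first layer can compute the log-likelihood ratio of its window, and the later layers can add.

\section{Applications and examples}\label{sec:app}

\subsection{Binary features}

Let a patch consist of $c$ bits, uniformly distributed given their parity. Let the parity equal the label with probability $p\in(1/2,1)$, and put $q=1-p$.

A cell that leaves some bit undetermined has the same mass in both classes, and contributes at least this mass to $\chi$. The remaining cells come in sibling pairs, with masses $2^{1-c}(p,q)$ and $2^{1-c}(q,p)$. For each pair the best $\lambda$ is $1/2$. If the pairs have total mass $x$, then
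\[
\chi_{\sigma,\lambda}(\PP)\ge1-x+x\,2^c\big(2^{1-c}\sqrt{pq}\big)^\sigma ,
\]
with equality for the full partition and $\lambda=1/2$. Formula (\ref{formula}) gives
\[
\alpha^*(f)=\frac1{4c}\log_2\frac1{4pq}.
\]
Adding the bits in pairs yields the same model with $c/2$ bits. This proves (\ref{intro}).

The case $c=1$ gives a scale for the index. The values $0.28$ and $0.03$ correspond to independent binary neurons that are correct about $87\%$ and $64\%$ of the time, respectively.

\subsection{Gaussian features and training}

Let $G(\Delta)$ be the index for two clusters with one channel, normally distributed with unit variance and with means $0$ and $\Delta>0$. Let $\mathcal N$ be the standard normal distribution function.

\begin{lemma}\label{gauss}
The function $G$ is strictly increasing. Moreover, $G(\Delta)$ is the supremum of the $\alpha$ such that, for some $u\in\R$ and $\lambda\in[0,1]$,
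\begin{multline*}
\big(\mathcal N(u)^\lambda\mathcal N(u-\Delta)^{1-\lambda}\big)^\sigma\\
+\big(\mathcal N(-u)^\lambda\mathcal N(\Delta-u)^{1-\lambda}\big)^\sigma<1 .
\end{multline*}
\end{lemma}
\begin{IEEEproof}
The channel is a Bayes channel, so $G(\Delta)$ equals $\A$ of the two laws. If $\Delta'>\Delta$, the likelihood ratio for $\Delta'$ has the same two distributions as that of a pair of independent Gaussian features, with separations $\Delta$ and $\sqrt{\Delta'^2-\Delta^2}$. Given this ratio, the first feature still has a positive density on $\R$. Lemmas \ref{quant} and \ref{gain} give $G(\Delta')>G(\Delta)$.

It remains to show that one threshold suffices. We use a comparison that is known in differential privacy \cite{GLL}. Condition a normal variable $X$ with mean $\theta$ and unit variance on an interval. Let $p(\theta)$ be the conditional probability that $X$ exceeds a given interior point.

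By Caffarelli's theorem \cite{Ca}, a law with a log-concave density relative to the standard Gaussian is the image of that Gaussian under an increasing $1$-Lipschitz map. Thus $X=T(Z)$ with $Z$ standard normal and $Z-T(Z)$ non-decreasing. With $p(\theta)=\mathcal N(-z)$, we get
\begin{align*}
0\le p'(\theta)&=\mathrm{Cov}(\mathbf 1_{Z>z},T(Z))\\
&\le\mathrm{Cov}(\mathbf 1_{Z>z},Z)=\mathcal N'(z).
\end{align*}
Hence the conditional probabilities $p,q$ of any split, in the two classes, satisfy $|\mathcal N^{-1}(p)-\mathcal N^{-1}(q)|\le\Delta$.

The split multiplies the term of its cell by $\varphi(p,q)+\varphi(1-p,1-q)$, where $\varphi(p,q)=(p^\lambda q^{1-\lambda})^\sigma$. This factor is concave in $q$. The two extreme values of $q$ are realized by single thresholds on the whole line. So if all single thresholds have $\chi_{\sigma,\lambda}\ge1$, then by induction so do all tree partitions.
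\end{IEEEproof}

Now let the label be $Y=\pm1$, and let the inputs be independent normal variables with mean $mY$, $m>0$, and unit variance. Consider a network of $K$ linear layers with filters $w_1,\dots,w_K\in\R^b$, $b\ge2$. It maps $b^K$ inputs to a logit $F$. We train all the filters by gradient flow on $\mathbb E\log(1+e^{-YF})$.

\begin{thm}\label{flow}
Assume that the initial loss is less than $\log2$. Then every $\alpha_k(t)$ is non-decreasing in the training time $t$. For $k\ge1$, it is strictly increasing unless $w_1,\dots,w_k$ all start as constant vectors. For all sufficiently large $t$,
\[
\alpha_0<\alpha_1(t)<\dots<\alpha_K(t).
\]
\end{thm}
\begin{IEEEproof}
Let $\mathbf e=(1,\dots,1)$, and put
\[
a=\prod_k\langle w_k,\mathbf e\rangle,\quad s=\prod_k|w_k|,\quad u_k=\frac{\langle w_k,\mathbf e\rangle}{|w_k|}.
\]
Then $YF$ is normal with mean $ma$ and variance $s^2$. So the loss is a function $\mathcal L(a,s)$ with $\mathcal L_a<0$. The features of layer $k$ are Gaussian, and
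\begin{equation}\label{alphat}
\alpha_k=G\big(2m|u_1\cdots u_k|\big).
\end{equation}

The loss does not increase. By Jensen's inequality it is at least $\log(1+e^{-ma})$, so $a$ stays above a positive constant. Since $a\le b^{K/2}s$, the loss is also at least $s\,\mathbb E(Z-mb^{K/2})_+$, with $Z$ standard normal. So $s$ is bounded above and below.

The flow is
\[
\dot w_k=-\mathcal L_a\frac{a}{\langle w_k,\mathbf e\rangle}\,\mathbf e-\mathcal L_s\frac{s}{|w_k|^2}\,w_k .
\]
The derivative of $|w_k|^2$ is the same for all $k$. Together with the bounds on $s$, this bounds every $|w_k|$ above and below. In particular, the flow exists for all times. Finally,
\[
\frac{d}{dt}u_k^2=-\frac{2a\mathcal L_a}{|w_k|^2}\,(b-u_k^2),
\]
and the coefficient of $b-u_k^2$ lies between two positive constants. Thus $u_k^2$ increases to $b>1$, strictly unless $w_k$ starts as a constant vector. Now use (\ref{alphat}) and Lemma \ref{gauss}.
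\end{IEEEproof}

\subsection{Non-linearities and mis-labeling}

The operations inside a layer are left for future study in \cite{FSA}. A monotone activation, applied to each channel separately, cannot increase the index. Indeed, every tree on its output is also a tree on its input. In the Gaussian case, a ReLU whose kink is at or below the midpoint of the two means does not decrease it either. By symmetry, Lemma \ref{gauss} needs only thresholds at or above the midpoint, and the ReLU preserves them.

The bounds of Theorem \ref{main} do not involve the weights $\pi_j$. Suppose that mis-labeling divides a cluster into two clusters with different labels, and that their patch laws $P,Q$ in some layer differ only slightly. If that layer fits our model, its index is at most $C_0\kappa(P,Q)$. This holds for every positive fraction of wrong labels, however well the original classes are separated. It suggests a reason why, in the experiments of \cite{FSA}, the largest drop of the index occurs at the first level of corruption.

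\section{Conclusion}\label{sec:conc}

For two classes with conditionally independent patches, the Besov index of a layer is determined by the laws of one patch, through (\ref{formula}). This gives the index a dimension-free meaning and accounts for its growth in the networks of Sections \ref{sec:layers} and \ref{sec:app}.

Three questions remain open. We have not treated overlapping windows, which make the patches dependent. For more than two clusters, Theorem \ref{main} gives only bounds. Finally, $\alpha^*$ refers to the best balanced tree and to the data distribution, and we have not shown that a greedy forest built from a finite sample attains it.

\appendix[Proof of Lemma \ref{inverse}]

Write $\mu_P=\mu_i$, $\mu_Q=\mu_j$ and $m=m_{ij}$. We construct a random path in $\T$ and stop it at a node whose probability is controlled by an overlap.

\emph{A potential for partially examined patches.} Let $s,t\ge0$ with $0<s+t\le\sigma_1$. For a non-null box $A\subseteq\R^c$, define
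\[
h_{s,t}(A)=\inf_{\PP}\sum_{A'\in\PP}P(A')^sQ(A')^t ,
\]
where $\PP$ ranges over the tree partitions of $A$. Lowering the exponents increases every term. So the hypothesis and the trivial partition give $h_{s,t}(\R^c)=1$.

A node at depth $d$ is a product $\Omega=\prod_nA_n$, in which at most $d$ factors differ from $\R^c$. Set
\[
H_{s,t}(\Omega)=\prod_nh_{s,t}(A_n).
\]
Then $H_{s,t}(\Omega_0)=1$, and the trivial partitions give
\begin{equation}\label{H1}
H_{s,t}(\Omega)\le\mu_P(\Omega)^s\mu_Q(\Omega)^t .
\end{equation}
Tree partitions of the two parts of a split box combine into a tree partition of the box. Hence, for the children $\Omega',\Omega''$ of $\Omega$,
\begin{equation}\label{H2}
H_{s,t}(\Omega)\le H_{s,t}(\Omega')+H_{s,t}(\Omega'').
\end{equation}

\emph{Changing the exponents.} Choose $\varepsilon>0$ such that $\sigma_2:=\sigma_1/(1+\varepsilon)>\sigma'$. Then choose an integer $S$ so large that $\zeta=\sigma_2/S$ satisfies
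\begin{equation}\label{zeta}
e^{2K_\varepsilon\zeta}\le\rho^{-(\sigma_2-\sigma')} .
\end{equation}
For $r=0,\dots,S$, put
\[
s_r=\sigma_1(1-r/S),\qquad t_r=r\zeta,\qquad H_r=H_{s_r,t_r}.
\]
Observe that $t_0=s_S=0$ and $\sigma_2\le s_r+t_r\le\sigma_1$. Passing from $r$ to $r+1$ multiplies the term of a cell $A'$ by
\[
\big(Q(A')/P(A')^{1+\varepsilon}\big)^\zeta\ge e^{-K_\varepsilon\zeta},
\]
by (\ref{compare}). This bound does not depend on the partition. The factors $\R^c$ have the value one for every $r$. Therefore, at depth $d$,
\begin{equation}\label{H3}
H_r(\Omega)\le e^{K_\varepsilon\zeta d}H_{r+1}(\Omega).
\end{equation}

\emph{The random path.} Fix an integer $d_0\ge1$. The step from depth $d$ to depth $d+1$ belongs to stage $0$ if $d<d_0$. It belongs to stage $r\ge1$ if $2^{r-1}d_0\le d<2^rd_0$. The path starts at the root, and in stage $r$ it moves to a child with probability proportional to $H_r$. By (\ref{H2}) and (\ref{H3}), the current potential is positive at every node that the path can reach, so this is well defined.

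Stop at the first node of depth at least $d_0$ at which $\mu_P\le\mu_Q$. If there is no such node up to depth $2^Sd_0$, stop at that depth. Let $\nu(\Omega)$ be the probability that the path visits $\Omega$.

By (\ref{H2}), a step of stage $r$ from $\Omega$ to $\Omega'$ has probability at most $H_r(\Omega')/H_r(\Omega)$. These ratios telescope within each stage. Suppose that $\Omega$ has depth $d$ and is reached by a step of stage $r$. The stages have then changed at the depths $d_0,2d_0,\dots,2^{r-1}d_0$, whose sum is at most $2d$. By (\ref{H3}) and (\ref{H1}),
\begin{equation}\label{nu}
\nu(\Omega)\le e^{2K_\varepsilon\zeta d}\,\mu_P(\Omega)^{s_r}\mu_Q(\Omega)^{t_r}.
\end{equation}

\emph{The stopping nodes.} To each stopping node $\Omega$ we assign a node $\Omega^\flat$ such that
\begin{equation}\label{flat}
\mu_P(\Omega)^{s_r}\mu_Q(\Omega)^{t_r}\le m(\Omega^\flat)^{\sigma_2}.
\end{equation}
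There are three cases.

\noindent (i) The path stops at depth $d_0$. Then $r=0$, $t_0=0$ and $\mu_P(\Omega)=m(\Omega)$. Take $\Omega^\flat=\Omega$.

\noindent (ii) The path stops later, with $\mu_P(\Omega)\le\mu_Q(\Omega)$. Let $\Omega^\flat$ be the parent of $\Omega$. The path did not stop there, so
\[
m(\Omega^\flat)=\mu_Q(\Omega^\flat)\ge\mu_Q(\Omega)\ge\mu_P(\Omega).
\]
Inequality (\ref{flat}) follows because $s_r+t_r\ge\sigma_2$.

\noindent (iii) The path stops at depth $2^Sd_0$, with $\mu_P(\Omega)>\mu_Q(\Omega)$. Then $r=S$, $s_S=0$ and $\mu_Q(\Omega)=m(\Omega)$. Take $\Omega^\flat=\Omega$.

In every case, $\Omega^\flat$ has depth at least $\max\{d_0,d-1\}$. So (\ref{rho}) gives $m(\Omega^\flat)\le\rho^{d-1}/\pi_i$. Combining this with (\ref{zeta}), (\ref{nu}) and (\ref{flat}), we obtain
\[
\nu(\Omega)\le C\,m(\Omega^\flat)^{\sigma'},\qquad C=(\rho\pi_i)^{-(\sigma_2-\sigma')}.
\]
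The probabilities of the stopping nodes sum to one, and no node is assigned to more than two of them. Hence
\[
\sum_{\mathrm{depth}(\Omega)\ge d_0}m(\Omega)^{\sigma'}\ge\frac1{2C}.
\]
The constant $C$ does not depend on $d_0$. The tails of the series therefore do not tend to zero, and the series diverges. \hfill$\square$

\end{document}
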